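# Universal Eigenbases for Spectral Graph Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral graph generator fixes orthonormal vectors $U$, samples eigenvalues $\Lambda$, and rounds $U\Lambda U^\top$ to a graph. We determine the asymptotic capacity of such generators on sparse graphs, up to isomorphism and isolated padding vertices. A single set of $O(n/\log n)$ orthonormal vectors in dimension $(1+o(1))n$ generates every $n$-vertex planar graph, using eigenvalues of $O(\log n)$ bits. The same holds for every proper minor-closed class, and the order $n/\log n$ is optimal already for trees. Each edge outside such a class costs asymptotically two more eigenvalues, and the constant two is optimal. This gives a sharp threshold at average degree three. One orthonormal basis in dimension $(1+o(1))n$ generates all connected graphs of average degree at most three, while at average degree $d>3$ the required number of bases is $n^{(d-3+o(1))n/2}$.

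## 1 Introduction

Diffusion on an adjacency matrix evolves about $n^2/2$ coordinates, even when the graph has only $O(n)$ edges [2]. The Graph Spectral Diffusion Model (GSDM) of Luo, Mo and Pan [1] evolves only the $n$ eigenvalues, or a fraction $\alpha$ of them. It then forms $U\Lambda U^\top$, with $U$ taken from a training graph. The method rests on the premise that so few coordinates can carry the topology of a sparse graph.

The analysis in [1] does not test this premise. Its reconstruction bound compares two matrices with the same eigenvectors, whereas a generator has to produce graphs whose eigenvectors it has never seen. We therefore ask which graphs can be obtained by changing the eigenvalues alone, and how many eigenvalues and eigenbases are needed.

There is reason to expect a negative answer. The eigenspaces of a weighted graph often determine it up to scale [5], and other spectral models generate the eigenvectors too [3], [4]. However, $U\Lambda U^\top$ has to be rounded before it is a graph. We show that, once rounding is taken into account, one well-chosen basis serves a very large family of graphs. Our contributions are as follows.

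- **One basis for all planar graphs.** For every proper minor-closed class, $O(n/\log n)$ fixed orthonormal vectors generate all of its $n$-vertex members, with no restriction on degrees (Theorem 1). The diffusion needs fewer coordinates than the graph has vertices.
- **Two eigenvalues per additional edge.** A fixed set of $2m+o(n)$ vectors generates every graph that enters the class after deleting $m=O(n)$ edges. Orthogonality costs nothing to first order, even when the vectors almost fill the space. We also find the tradeoff between the number of eigenvalues and the number of bases (Theorem 2).
- **Matching lower bounds.** These bounds cannot be improved by any affine decoder followed by rounding, at any numerical precision (Theorem 3). In particular, GSDM cannot learn random 4-regular graphs from fewer than $n^{(1/2-o(1))n}$ training graphs, whatever its score network (Corollary 3).

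## 2 Related Work

Spectral generators differ in how they obtain eigenvectors. SPECTRE [3] and GGSD [4] generate them, while GSDM [1] reuses those of the training set. De Castro, Espinasse and Rochet [5] study when the eigenspaces identify a weighted graph exactly, without rounding. Jamadandi and Keriven [6] study memorization in discrete graph diffusion. We know of no earlier capacity theorem for rounding with fixed eigenvectors.

Two lines of work give the closest representation results. The first concerns sign-rank. Alon, Frankl and Rödl [7] used polynomial interpolation to show that sparse matrices have small sign-rank, and Chanpuriya et al. [8] deduced exact low-rank embeddings of bounded-degree graphs. There the factors change with the graph, and they contain at least $n$ numbers. We use the same interpolation idea, but our vectors are fixed before the graph is known.

The second line concerns universal graphs, which amount to letting a fixed set of matrix entries vary. This requires $\Omega(n\log n)$ entries for trees [9], and $n^{1+o(1)}$ entries suffice for planar graphs [10]. For maximum degree $d\ge3$ the answer is $\Theta(n^{2-2/d})$ [11]. Our spectral subspaces have dimension $O(n/\log n)$ in the first two cases and $(d-2+o(1))n$ in the third.

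Our proofs borrow two further ideas. Grouping logarithmic-size pieces by type is standard in succinct data structures [12]. The counting bound in Theorem 3 is the Clarkson–Shor argument [17], combined with Seidel's proof of the asymptotic upper bound theorem [18], with the dependence on dimension made explicit.

## 3 Preliminaries

### 3.1 Notations

Graphs are simple unless stated otherwise, and $[N]=\{1,\dots,N\}$. For a graph $G$ and distinct vertices $i,j$, put $\sigma_{ij}=1$ if $ij$ is an edge and $\sigma_{ij}=-1$ otherwise. A symmetric matrix $X$ **represents** $G$ on a set of pairs if $\sigma_{ij}X_{ij}\ge1$ on those pairs. If no set is named, all pairs $i\ne j$ are meant. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

A **combination** of a list of vectors $v_1,\dots,v_k$ is a matrix $\sum_j c_jv_jv_j^\top$. It is **$B$-bounded** if all coefficients and all vector entries are at most $B$ in absolute value. We often use the identity

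$$fg^\top+gf^\top=\tfrac12(f+g)(f+g)^\top-\tfrac12(f-g)(f-g)^\top. \tag{1}$$

### 3.2 Spectral Generation

The rounding $\Gamma(X)$ of a symmetric matrix $X$ is the graph whose edges are the pairs $i\ne j$ with $X_{ij}>1/2$.

**Definition 1 (Frame).** A *frame* is an $N\times r$ matrix $U$ with orthonormal columns. It *generates* $G$ if, for some $\lambda\in\mathbb R^r$, the graph $\Gamma(U\operatorname{diag}(\lambda)U^\top)$ is isomorphic to $G$ together with isolated vertices. It does so *with range $B$* if $\lambda$ can be chosen so that $\|\lambda\|_\infty\le B$ and the matrix represents that graph.

A frame extends to an orthonormal basis by giving the new columns eigenvalue zero. The $\alpha$-quantile model of [1] has $r=\lfloor\alpha n\rfloor$. We compare graph distributions up to isomorphism and isolated vertices.

### 3.3 Grid-Free Graphs

A 0/1 matrix is **$t$-grid-free** if its rows and its columns cannot each be divided into $t$ intervals so that all $t^2$ zones contain a one. A graph is $t$-grid-free if its adjacency matrix is so in some vertex order. The matrix property survives taking submatrices, appending zero rows or columns, and merging consecutive rows or columns by logical OR. We use three known facts.

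- **(F1)** There is an integer $c_t$ such that every $t$-grid-free $a\times b$ matrix has at most $c_t\max(a,b)$ ones [15].
- **(F2)** There are $2^{O_t(K)}$ such matrices of size $K\times K$. This is Klazar's argument [16]: merging $2\times2$ zones shows that their number $f(K)$ satisfies $f(2K)\le15^{c_tK}f(K)$.
- **(F3)** For each hereditary class with bounded twin-width and linearly many edges, there is a $t$ such that all members are $t$-grid-free [14]. Such classes include every proper minor-closed class and the $k$-planar graphs for fixed $k$ [13].

## 4 Methodology

Section 4.1 examines eigenvectors drawn from the data. Section 4.2 describes how we construct frames instead. Section 4.3 states the main results, which are proved in Appendix A.

### 4.1 Standard Spectral Sampler

When spectra concentrate, learning the true eigenvalue distribution produces little that is new.

**Proposition 1 (Copying).** *Let $\mu_n$ be distributions on $n$-vertex graphs of uniformly bounded degree, whose empirical eigenvalue distributions converge weakly in probability to a fixed law. Let $G,G'\sim\mu_n$ be coupled arbitrarily. Write the adjacency matrix of $G$ as $U\Lambda U^\top$, and let $\Lambda'$ be the spectrum of $G'$, with both spectra sorted. Then, with probability tending to one, $\Gamma(U\Lambda'U^\top)$ differs from $G$ in $o(n)$ pairs. For uniform random $d$-regular graphs with fixed $d\ge3$, it equals $G$ with probability tending to one.*

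Thus an ideal sampler of true spectra essentially returns the training graph that supplied $U$. We keep the form $U\Lambda U^\top$, but choose the frame and the target eigenvalues differently.

### 4.2 Spectral Generation with a Universal Frame

The construction has three steps.

1. **Sort small blocks by type.** Divide the vertices into blocks. After a suitable relabeling, a combination $H$ of very few fixed vectors has the correct signs within blocks and between adjacent blocks.
2. **Select the adjacent blocks.** Build a nonnegative integer matrix $P$ that vanishes exactly on those pairs of blocks. Then $H-2P$ represents the graph. Each adjacent pair is a double root of a polynomial, so it costs two coefficients.
3. **Make the vectors orthonormal.** If there are $o(n)$ vectors, each can be attached to a padding vertex. If there are about $n$, they must be attached to vertices of the graph itself. We arrange this so that only a small fraction of the entries is disturbed, and then repair those entries.

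### 4.3 Theoretical Analysis

**Theorem 1 (Universal frame).** *Fix $t$. For every large $n$ there is a frame with*

$$N=n+O(n/\log n)\ \text{rows and}\ r=O(n/\log n)\ \text{columns}$$

*that generates every $t$-grid-free graph on at most $n$ vertices, with range $n^{O(1)}$. In particular, every proper minor-closed class has such a frame.*

**Remark 1.** Since $U$ is a frame,

$$\big|(U\operatorname{diag}(\lambda-\lambda')U^\top)_{ij}\big|\le\|\lambda-\lambda'\|_\infty. \tag{2}$$

Moving each eigenvalue to the nearest half-integer therefore leaves the rounded graph unchanged. Each eigenvalue needs $O(\log n)$ bits, and the whole spectrum needs $O(n)$ bits.

Let $\mathcal C_t(n,m)$ be the set of $n$-vertex graphs that become $t$-grid-free after deleting at most $m$ edges.

**Theorem 2 (Two eigenvalues per additional edge).** *Fix $t$, $C$ and $\varepsilon>0$. Let $n$ be large and $0\le s\le m\le Cn$.*

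*(a) A single frame with $N\le\max(n,2m)+\varepsilon n$ and $r\le2m+\varepsilon n$ generates every graph in $\mathcal C_t(n,m)$.*

*(b) There are at most $n^{m-s+\varepsilon n}$ frames, each with $N\le\max(n,2s)+\varepsilon n$ and $r\le2s+\varepsilon n$, that together generate every graph in $\mathcal C_t(n,m)$.*

*In both cases the range is $n^{O(n)}$.*

**Theorem 3 (Lower bounds).** *Let $\lambda\mapsto X(\lambda)$ be an affine map from $\mathbb R^r$ to symmetric $N\times N$ matrices, where $1\le r\le\binom N2$. The number of graphs $\Gamma(X(\lambda))$ with at most $k$ edges is at most*

$$2^{2r+k+1}\binom{\binom N2}{\lfloor r/2\rfloor}. \tag{3}$$

*For $N,r,k=O(n)$ this is at most $e^{O(n)}n^{r/2}$. The following hold for frames, and for arbitrary affine maps, with $N,r=O(n)$.*

*(a) Generating all $n$-vertex trees from one frame requires $r=\Omega(n/\log n)$.*

*(b) For $m=O(n)$, generating all connected graphs with $n$ vertices and $n-1+m$ edges requires at least $e^{-O(n)}n^{m-r/2}$ frames. In particular, a single frame needs $r\ge2m-O(n/\log n)$.*

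**Remark 2.** The graphs in (b) lie in $\mathcal C_t(n,m)$ once $t$ is large enough to cover trees. Hence Theorem 1 has the optimal order, and both parts of Theorem 2 have the optimal leading constant. Counting all sign patterns would give $e^{O(n)}n^{r}$ in place of (3). The exponent is halved because the graphs are sparse.

## 5 Consequences for Graph Generation

With a universal frame, an error bound on eigenvalues becomes an error bound on the distribution of graphs.

**Corollary 1 (Sampling).** *Let $U$ be a frame from Theorem 1 or 2(a), and let $\mu$ be any distribution on the corresponding class. Let $\lambda(G)$ be the spectrum constructed for $G\sim\mu$. For any random vector $\hat\lambda$ coupled with $G$,*

$$d_{\rm TV}\big(\operatorname{law}\Gamma(U\operatorname{diag}(\hat\lambda)U^\top),\,\mu\big)\le4\,\mathbb E\|\hat\lambda-\lambda(G)\|_\infty^2 .$$

*Proof.* By (2), the output is $G$ unless $\|\hat\lambda-\lambda(G)\|_\infty\ge1/2$. Apply Markov's inequality. ∎

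**Corollary 2 (Threshold at average degree three).** *There is an orthonormal basis of $\mathbb R^N$, with $N=(1+o(1))n$, that generates all of the following $n$-vertex graphs:*

- *every planar graph;*
- *every graph of maximum degree at most three;*
- *every connected graph with at most $3n/2$ edges.*

*For fixed real $d>3$, generating all connected graphs with $\lfloor dn/2\rfloor$ edges in dimension $(1+o(1))n$ requires $n^{(d-3-o(1))n/2}$ bases, and $n^{(d-3+o(1))n/2}$ bases suffice.*

*Proof.* Fix $\varepsilon>0$. The graphs in which each component is planar or has at most $1/\varepsilon$ vertices form a proper minor-closed class, so (F3) applies. A connected graph with $e$ edges enters this class after deleting $e-n+1$ edges. A graph of maximum degree at most $d$, where $d\ge3$, enters it after deleting at most $(d/2-1+\varepsilon)n$ edges: reduce each of its at most $\varepsilon n$ large components to a spanning tree.

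Apply Theorem 2(a) for the first claim, and Theorem 2(b) with $s=n/2$ for the last. Then let $\varepsilon\to0$ slowly. The lower bound is Theorem 3(b). ∎

**Corollary 3 (Random regular graphs).** *Fix an integer $d\ge3$, and let $\mu$ be uniform on labeled $d$-regular graphs with $n$ vertices. Suppose that a sampler uses $L$ frames, each with $O(n)$ rows and at most $r$ columns. Then its distance from $\mu$ in total variation is at least*

$$1-L\,e^{O(n)}\,n^{(r-(d-2)n)/2}.$$

*Conversely, for fixed $\alpha\in[0,1]$, all $d$-regular graphs are generated by $n^{(d-2-\alpha+o(1))n/2}$ frames with $(1+o(1))n$ rows and $(\alpha+o(1))n$ columns.*

*Proof.* There are at least $e^{-O(n)}n^{dn/2}$ labeled $d$-regular graphs [21]. Each isomorphism class therefore has mass at most $e^{O(n)}n^{-(d-2)n/2}$. By (3), the sampler reaches at most $Le^{O(n)}n^{r/2}$ of these classes. For the converse, use the deletion bound in the previous proof and Theorem 2(b) with $s=\alpha n/2$. ∎

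In GSDM, $L$ is at most the size of the training set and $r\le n$. The obstruction thus applies for every $d\ge4$. For the $\alpha$-quantile model with $\alpha<1$, it applies already at $d=3$.

## 6 Conclusion

Eigenvalues alone can carry the topology of every planar graph, and $\Theta(n/\log n)$ of them are necessary and sufficient. Beyond a minor-closed class the price is two eigenvalues per edge, so one basis covers connected graphs up to average degree three and no further.

These are asymptotic results about representation. The frames use padding vertices, the constants are large, and the constructed eigenvalues are not the adjacency eigenvalues of the output. Theorem 2 uses $O(n\log n)$ bits per eigenvalue. We do not address whether the score of $\lambda(G)$ can be learned efficiently.

## Appendix A: Proof Details

### A.1 Proof of Proposition 1

Both empirical spectra lie in a fixed compact interval and have the same weak limit. Their quadratic Wasserstein distance therefore tends to zero in probability, so

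$$\|U\Lambda U^\top-U\Lambda'U^\top\|_F^2=\|\Lambda-\Lambda'\|_F^2=o(n).$$

Each pair on which the rounded graph differs from $G$ contributes at least $1/2$ to the left side.

For random $d$-regular graphs, the largest eigenvalue is $d$. With probability tending to one, all others have absolute value at most $2\sqrt{d-1}+o(1)$ [20]. The limiting density is positive throughout $(-2\sqrt{d-1},2\sqrt{d-1})$ [19], so the quantiles of these eigenvalues converge uniformly. Hence $\|\Lambda-\Lambda'\|\to0$ in probability, and (2) finishes the proof. ∎

### A.2 Technical Lemmas

A **block** is an ordered set of $K$ vertices. Given a partition into blocks, two distinct blocks are **adjacent** if an edge joins them. The resulting graph on blocks is the **quotient**. Each ordered pair of blocks has a $K\times K$ adjacency submatrix.

We place blocks in $T$ **shelves**, each consisting of $q_0$ consecutive integer **positions**. Position $x$ has the vertices $(x,1),\dots,(x,K)$. The vertices of an unoccupied position are isolated.

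**Lemma 1 (Layout).** *Fix $D$ and $T$. Let $n$ be large, $K\le\log n$ and $q_0=O(n)$. Let $\mathcal P$ be a set of $K\times K$ 0/1 matrices with $|\mathcal P|^{D+1}\le n^{0.1}$. There is a list of at most $n^{0.8}$ vectors with the following property.*

*Suppose that a graph, possibly with loops, is partitioned into blocks so that:*

1. *All block submatrices belong to $\mathcal P$.*
2. *The blocks form at most $\log^2n$ ordered classes, and each block is adjacent to at most $D$ blocks of earlier classes.*
3. *If two blocks in the same class are adjacent, their submatrix equals the diagonal submatrix of each.*
4. *Each block is assigned to a shelf, and each shelf receives at most $q_0-n^{0.8}$ blocks.*

*Then the blocks can be placed in their shelves, in class order within each shelf, so that some $2$-bounded combination $H$ of the list has all entries in $[-1,1]$ and equals $\sigma$ on all vertex pairs within a block or between adjacent blocks.*

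*Proof.* Divide each shelf into fixed **runs** of $\lceil n^{2/3}\rceil$ consecutive positions, ignoring a final shorter interval. We place the classes in order.

When a block is reached, its neighbors in earlier classes already have positions $y_1,\dots,y_h$, with $h\le D$. The product of their pairwise differences has $O(\log n)$ prime factors. Hence there is a prime $\ell\le\log^2n$ modulo which these positions are distinct. Define the **type** of the block to consist of:

- its diagonal submatrix;
- the prime $\ell$;
- the residues $y_j\bmod\ell$, each with the submatrix between the block and that neighbor.

There are at most $n^{0.1}(\log n)^{O(1)}$ types. In each shelf, place the blocks of the current class type by type, starting a fresh run for each type. The total number of wasted positions is at most $n^{0.1+2/3+o(1)}\le n^{0.8}$, so all blocks fit. Each occupied run has a single class and a single type.

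We now define $H$ at $((x,i),(y,j))$, where $x$ and $y$ lie in occupied runs $R$ and $R'$.

- Suppose that the class of $R'$ is earlier than that of $R$. If $y\bmod\ell$ is a residue recorded in the type of $R$, with submatrix $A$, use $2A_{ij}-1$. Define the transposed entry symmetrically.
- Suppose that the runs have the same class and the same diagonal submatrix $A$. Use $2A_{ij}-1$.

Set all other entries to zero. By the choice of types and by condition 3, $H$ has the required signs.

Finally, consider the indicator vectors of the sets $\{(x,i):x\in R,\ x\equiv\rho\pmod\ell\}$, over all runs $R$, slots $i$, moduli $1\le\ell\le\log^2n$ and residues $\rho$. There are at most $n^{1/3+o(1)}$ of them. The matrix $H$ is a sum of terms $c(fg^\top+gf^\top)$, one for each pair $f,g$ of these vectors, with $|c|\le1$. Identity (1) gives a fixed list of at most $n^{2/3+o(1)}$ vectors. ∎

The next lemma adds arbitrary vectors to a frame, at the price of one padding vertex each.

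**Lemma 2 (Absorption).** *Let $U$ be an $N_0\times r_0$ frame, where $r_0=0$ is allowed. Let $W$ be an $N_0\times k$ matrix with entries bounded by $B\ge N_0+k+1$. There is an $(N_0+k+1)\times(r_0+k+1)$ frame that generates, with range $B^{O(1)}$, every graph represented by a matrix*

$$Y=U\operatorname{diag}(\lambda)U^\top+W\operatorname{diag}(c)W^\top,\qquad\|\lambda\|_\infty,\|c\|_\infty\le B.$$

*Proof.* Add $k+1$ new vertices. Let $w$ and $z$ be the positive constant unit vectors on the old and new vertices, respectively. Let the columns of $E$ be an orthonormal basis of $z^\perp\subset\mathbb R^{k+1}$. With $\eta=B^{-7}$, set

$$T_1=\begin{pmatrix}U\\-\eta EW^\top U\end{pmatrix},\qquad T_2=\begin{pmatrix}\eta W\\E\end{pmatrix},\qquad S_j=(T_j^\top T_j)^{-1/2}.$$

Since $T_1^\top T_2=0$, the matrix $V=(T_1S_1,\ T_2S_2)$ is a frame. Its columns are orthogonal to $(0,z)$. As $\|W\|\le B^2$, we have $\|S_j\|\le1$ and $\|S_j-I\|\le\eta^2B^4$.

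Put $X=V\operatorname{diag}(\lambda,\eta^{-2}c)V^\top$. Then $\|X\|\le B^{15}$. On the old vertices, $X$ equals

$$US_1\operatorname{diag}(\lambda)S_1U^\top+WS_2\operatorname{diag}(c)S_2W^\top,$$

which differs from $Y$ in norm by at most $4\eta^2B^9\le1/8$.

It remains to isolate the new vertices. Let $\delta=B^{-36}$. Let $R$ be the rotation in the plane of $(w,0)$ and $(0,z)$ that sends $(0,z)$ to $p=(w\sin\delta,z\cos\delta)$. Then $(RV,\ p)$ is a frame, independent of $\lambda$ and $c$. It produces the matrix

$$X'=RXR^\top-\delta^{-3/2}pp^\top.$$

On pairs of old vertices, $X'$ differs from $Y$ by at most $1/8+2\delta B^{15}+\delta^{1/2}<1/2$. On pairs containing a new vertex, its entries are at most $B^{15}-\delta^{-1/2}/(2B)\le-1$. Thus $2X'$ represents the padded graph. ∎

When there are about $n$ vectors, Lemma 2 would double the dimension. The next lemma avoids this loss.

**Lemma 3 (Packing).** *Fix an integer $M$ and put $T=M^4$. Divide $[N_0]$ into $T$ consecutive shelves of equal size. Suppose that $kT^2\le N_0\le B$. For each unordered pair $\{a,b\}$ of shelves, including $a=b$, fix a list of $2k$ vectors supported on $a\cup b$.*

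*There is a frame with at most $N_0+328N_0/M+1$ rows and at most $kT^2+328N_0/M+1$ columns with the following property. It generates, with range $B^{O_M(1)}$, every graph on $[N_0]$ that is represented on each $a\times b$ by a $B$-bounded combination $Y^{ab}$ of the corresponding list.*

*Proof.* **Step 1: attach the vectors to vertices.** Index the shelves by $[M]^4$ in lexicographic order. Call $(a,b)$ **good** if $a_1,b_1\ge2$ and $|a_h-b_{h'}|>2$ for all $h,h'\in[4]$. This condition is symmetric. At most $(2+16\cdot5)M^7=82M^7$ ordered pairs are bad.

For a good pair, give half of its list to $(a,b)$ and half to $(b,a)$. Send the $k$ vectors of $(a,b)$ to the shelf

$$(a_1-1,\ b_1,\ a_2,\ b_2).$$

Each shelf receives at most $kM^4\le N_0/T$ vectors. We can therefore give each vector its own **host** vertex in that shelf. If a vertex of shelf $c$ hosts a vector that is nonzero on shelf $a$, then

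$$(a_1,a_2)\in\{(c_1+1,c_3),\ (c_2,c_4)\}. \tag{4}$$

Let $V$ be the square matrix whose column $u$ is the vector hosted at $u$, or zero if there is none. Put $S=V-V^\top$. We claim that, whenever $(a,b)$ is good, $i\in a$ and $j\in b$,

$$S_{ij}=0,\qquad S_{iu}S_{ju}=V_{iu}V_{ju}\quad\text{for every }u. \tag{5}$$

Let $c$ be the shelf of $u$. By (4):

- $V_{ij}\ne0$ would give $a_1\in\{b_1+1,b_2\}$.
- $V_{ui}V_{uj}\ne0$ would give $c_1\in\{a_1+1,a_2\}\cap\{b_1+1,b_2\}$.
- $V_{iu}V_{uj}\ne0$ would give $a_1\in\{b_1+2,b_3,b_2+1,b_4\}$.

Each conclusion contradicts goodness, as do the versions with $i$ and $j$ exchanged. This proves (5). Note also that $V_{iu}V_{ju}\ne0$ only if $u$ hosts a vector from the list of $\{a,b\}$.

**Step 2: orthogonalize.** For small $\eta>0$, apply Gram–Schmidt to $I+\eta S$. This gives an orthogonal matrix $Q=(I+\eta S)R^{-1}$, where $R$ is upper triangular with positive diagonal and $R^\top R=I+\eta^2S^\top S$.

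Write $R=I+F$, so that $F+F^\top+F^\top F=\eta^2S^\top S$. Upper triangular matrices satisfy $\|F\|_F\le\|F+F^\top\|_F$. When $\eta$ is a sufficiently small power of $1/B$, the contraction mapping principle therefore gives $F=\eta^2R_2+O(\eta^4B^{O(1)})$. Here $R_2$ is the upper triangular matrix with $R_2+R_2^\top=S^\top S$. Hence

$$Q=I+\eta S-\eta^2R_2+O(\eta^3B^{O(1)}).$$

For $i<j$ we have $(R_2)_{ij}=\sum_uS_{iu}S_{ju}$ and $(R_2)_{ji}=0$. If the shelves of $i$ and $j$ form a good pair, (5) now gives

$$\eta^{-2}\big(Q\operatorname{diag}(\lambda)Q^\top\big)_{ij}=\sum_uV_{iu}V_{ju}(\lambda_u-\lambda_j)+O\big(\eta B^{O(1)}\|\lambda\|_\infty\big). \tag{6}$$

The unwanted term in the sum involves only the eigenvalue of the later endpoint $j$.

**Step 3: separate the scales.** Put $\Theta=4B^4$. If $u$ hosts a vector with coefficient $c_u$ in $Y^{ab}$, set

$$\lambda_u=\Theta^{M-\max(a_1,b_1)}c_u.$$

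Set all other eigenvalues to zero.

Consider a good pair with $a_1<b_1$, and let $i\in a$ and $j\in b$, so that $i<j$. Any vector hosted at $j$ comes from an ordered pair whose first shelf has first coordinate $b_1+1$. Hence $|\lambda_j|\le B\Theta^{M-b_1-1}$. Since $\sum_u|V_{iu}V_{ju}|\le B^3$, the sum in (6) equals $\Theta^{M-b_1}(Y^{ab}_{ij}+\xi)$ with $|\xi|\le1/4$.

Choose $\eta=B^{-O_M(1)}$, independently of the graph, so that the remainder in (6) is at most $1/4$. Then $X=2\eta^{-2}Q\operatorname{diag}(\lambda)Q^\top$ represents the graph on all good pairs. It has norm $B^{O_M(1)}$. It uses only the columns of $Q$ indexed by hosts, of which there are at most $kT^2$.

**Step 4: repair the bad pairs.** For a bad pair $a\ne b$, split each vector of its list as $f+g$, with $f$ supported on $a$ and $g$ on $b$. By (1), a fixed list of $4k$ vectors produces the matrix that equals $Y^{ab}$ on $a\times b$ and $b\times a$ and vanishes elsewhere. For $a=b$, the original list does this.

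Add these matrices to $X$, each multiplied by $1+\|X\|$. The result represents the whole graph. At most $4k\cdot82M^7\le328N_0/M$ vectors were added, so Lemma 2 completes the proof. ∎

### A.3 Proof of Theorem 1

Put $D=2c_t$ and $K=\lfloor\gamma\log n\rfloor$. Let $\mathcal P$ be the set of $t$-grid-free $K\times K$ matrices. By (F2), a small constant $\gamma\in(0,1)$ ensures that $|\mathcal P|^{D+1}\le n^{0.1}$.

Take a $t$-grid-free order of $G$, append isolated vertices, and cut the order into $q=\lceil n/K\rceil$ consecutive blocks. All block submatrices lie in $\mathcal P$. By (F1), every induced subgraph of the quotient has average degree at most $c_t$.

In each round, remove all blocks that have at most $D$ remaining neighbors. At least half of the remaining blocks are removed, so there are $O(\log n)$ rounds. Divide the blocks of each round into $D+1$ independent sets, and order these classes with later rounds first. Each block then has at most $D$ neighbors in earlier classes.

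Apply Lemma 1 with one shelf of $q_0=q+\lceil n^{0.8}\rceil$ positions. We obtain a placement and a matrix $H$. For a position $x$, let $\mathcal N(x)$ be the set of smaller positions that hold neighbors of its block, with $\mathcal N(x)=\varnothing$ if $x$ is unoccupied. Then $|\mathcal N(x)|\le D$. Define

$$P(x,y)=P(y,x)=\prod_{y'\in\mathcal N(x)}(y-y')^2\qquad(y<x).$$

Set $P(x,x)=0$ if $x$ is occupied and $P(x,x)=1$ otherwise. Regard $P$ as a matrix on vertices that is constant on each pair of positions. It vanishes within blocks and between adjacent blocks, and it is at least one elsewhere. Hence $H-2P$ represents the padded graph.

Let $\mathbf 1_x$ be the indicator vector of position $x$, and put $g_{x,j}=\sum_{y<x}y^j\mathbf 1_y$. Expanding the products shows that $P$ lies in the span of

$$\mathbf 1_x\mathbf 1_x^\top\quad\text{and}\quad\mathbf 1_xg_{x,j}^\top+g_{x,j}\mathbf 1_x^\top\qquad(x\in[q_0],\ 0\le j\le2D),$$

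with coefficients of size $n^{O(1)}$. By (1), $H-2P$ is an $n^{O(1)}$-bounded combination of $O(q_0)+n^{0.8}=O(n/\log n)$ vectors that do not depend on $G$. Apply Lemma 2 with $r_0=0$. The number of rows is $Kq_0+O(n/\log n)=n+O(n/\log n)$. ∎

### A.4 Proof of Theorem 2

We choose $M$ large, then $K$ large compared with $T=M^4$, and finally $n$ large. In Steps 1–4, the constants in additive $O(\cdot)$ terms depend only on $t$ and $C$. For part (a), put $s=m$.

**Step 1: form the blocks.** Let $G\in\mathcal C_t(n,m)$, and let $G_0$ be a $t$-grid-free graph obtained by deleting at most $m$ edges. By (F1), $G$ has $O(n)$ edges.

Call a vertex **heavy** if its degree in $G$ exceeds $K^2$. There are $O(n/K^2)$ heavy vertices. Put each in the first slot of its own block, fill that block with new isolated vertices, and give the heavy vertex a temporary loop. Cut the remaining vertices into consecutive **ordinary** blocks in the order of $G_0$, padding the last one. The total number $q$ of blocks satisfies $Kq\le n+O(n/K)$.

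Apply (F1) to the heavy–heavy, heavy–ordinary and ordinary–ordinary submatrices of $G_0$, after merging the rows and columns of each ordinary block. This shows that $G_0$ contributes $O(n/K)$ quotient edges. The quotient of $G$ therefore has at most $m+O(n/K)$ edges.

Take the heavy blocks as the first class. An ordinary block has at most $D=K^3$ neighbors, so the ordinary blocks split into $D+1$ independent classes. Conditions 1–3 of Lemma 1 hold with $\mathcal P$ equal to the set of all $K\times K$ 0/1 matrices. For condition 3, the relevant heavy submatrices all have a single one, in entry $(1,1)$. The loops play no further role, because representation ignores the diagonal.

**Step 2: balance the shelves.** Assign the blocks independently and uniformly to $T$ shelves. The number of quotient edges on a given pair of shelves has mean at most $2m/T^2+O(n/K)$. Indicators of disjoint edges are independent. The variance is therefore at most the sum of the squared quotient degrees, which is $O(nq)=O(n^2/K)$.

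By Chebyshev's inequality and a union bound, some assignment has at most $q/T+n^{0.8}$ blocks on each shelf and at most

$$2m/T^2+O(nK^{-1/4}) \tag{7}$$

quotient edges on each pair of shelves.

For a large constant $C_1=C_1(t,C)$, put $k=\lceil2s/T^2+C_1nK^{-1/4}\rceil$. Let $q_0$ be the least integer such that

$$q_0\ge\frac{n+C_1n/K}{KT}+2n^{0.8}\qquad\text{and}\qquad Kq_0\ge kT.$$

These numbers do not depend on $G$. With $N_0=TKq_0$, we have

$$kT^2\le N_0\le\max(n,2s)+O(T^2nK^{-1/4}). \tag{8}$$

In particular, $q_0=O(n/K)$. Lemma 1 now gives a placement and a matrix $H$.

**Step 3: lists for part (a).** Let $p_x$ be the $x$-th prime, so that $p_xp_y$ determines the unordered pair $\{x,y\}$. Fix shelves $a$ and $b$. Let $Z$ be the set of unordered pairs of positions, one in $a$ and one in $b$, that hold adjacent blocks or the same block. Its size also obeys (7). Put

$$P(x,y)=\prod_{\{x',y'\}\in Z}(p_xp_y-p_{x'}p_{y'})^2. \tag{9}$$

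This vanishes on $Z$ and is at least one elsewhere. Hence $H-2P$ represents the padded graph on $a\times b$.

Let $v_j$ equal $p_x^j$ on each position $x$ in $a\cup b$, and zero elsewhere. Since (9) is a polynomial of degree $2|Z|$ in $p_xp_y$, on these shelves $P$ is a combination of $v_0,\dots,v_{2|Z|}$. Include in the list every $v_j$ up to the largest degree allowed by (7). Add the vectors of Lemma 1, restricted to $a\cup b$. This list does not depend on $G$, and its length is at most

$$4m/T^2+O(nK^{-1/4})\le2k.$$

The combinations are $n^{O(n)}$-bounded. Pad the lists with zero vectors and apply Lemma 3. By (8), the resulting frame has

$$N\le\max(n,2s)+O(n/M+T^2nK^{-1/4}),\qquad r\le2s+O(n/M+T^2nK^{-1/4}). \tag{10}$$

Our choice of $M$ and $K$ makes both error terms at most $\varepsilon n$. This proves (a).

**Step 4: lists for part (b).** For each pair of shelves, start with the set $J$ of all their positions. Delete positions one at a time until at most $2s/T^2$ pairs of $Z$ lie inside $J$. Each deletion removes at most $q$ pairs. Call the removed pairs **stored**. By (7), there are at most $2(m-s)/T^2+O(nK^{-1/4})$ of them.

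On $J\times J$, use (9) with the pairs that remain, restricting the vectors $v_j$ to $J$. Add the matrix $P_0$ on $a\cup b$ that equals one on position pairs which are neither inside $J$ nor stored, and zero otherwise. On $a\times b$, the sum again vanishes on $Z$ and is at least one elsewhere.

The matrix $P_0$ is constant on pairs of positions, so its rank is at most $2q_0=O(n/K)$. Add its eigenvectors with nonzero eigenvalues to the list. The list still has length at most $4s/T^2+O(nK^{-1/4})\le2k$, and Lemma 3 gives a frame satisfying (10).

**Step 5: count the frames.** The frame in Step 4 depends only on the sets $J$ and on the stored pairs. There are $e^{O(n)}$ choices for the sets $J$. Summing over the $T(T+1)/2$ pairs of shelves, the number of stored pairs is at most

$$(m-s)(1+1/T)+O(T^2nK^{-1/4})\le m-s+\varepsilon n/2.$$

For $j=O(n)$, the inequality $n^j/j!\le e^n$ gives

$$\binom{O(n^2)}{j}\le e^{O(n)}n^j. \tag{11}$$

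The number of frames is therefore at most $e^{O(n)}n^{m-s+\varepsilon n/2}\le n^{m-s+\varepsilon n}$. ∎

### A.5 Proof of Theorem 3

Choose one witness $\lambda$ for each graph that occurs. Raise the threshold slightly, so that no witness gives equality and none of their graphs changes. We obtain $\binom N2$ affine functions $f_e$, each positive at a witness exactly when $e$ is an edge of its graph.

Perturb these functions without changing their signs at the witnesses, so that any $r$ gradients are independent and no $r+1$ functions have a common zero. Distinct graphs now correspond to distinct open cells of a hyperplane arrangement. Every cell has a vertex, and every vertex lies on $2^r$ cells.

Let $v_k$ be the number of vertices at which at most $k$ functions are positive. The number of graphs with at most $k$ edges is then at most $2^rv_k$. Keep each function independently with probability $1/2$, and let $\Pi$ be the polyhedron on which all kept functions are nonpositive. Each of the $v_k$ vertices is a vertex of $\Pi$ with probability at least $2^{-r-k}$.

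Put $h=\lfloor r/2\rfloor$ and fix a generic linear functional $\varphi$. At a vertex $v$ of $\Pi$, write

$$\varphi(x)-\varphi(v)=\sum_ec_ef_e(x),$$

where the sum runs over the $r$ functions that vanish at $v$. All the $c_e$ are nonzero, and one of the two signs occurs at most $h$ times. Choose a set $I$ of $h$ of these indices that contains all indices of that sign. Then $v$ is the unique maximizer or the unique minimizer of $\varphi$ on $\Pi\cap\{f_e=0:e\in I\}$.

Thus $\Pi$ has at most $2\binom{\binom N2}{h}$ vertices. Taking expectations bounds $v_k$ and proves (3). The asymptotic form follows from (11).

For (a), the arrangement has at most $\big(\binom N2+1\big)^r=e^{O(r\log n)}$ cells. There are $2^{\Omega(n)}$ nonisomorphic trees on $n$ vertices, so $r=\Omega(n/\log n)$.

For (b), add $m$ edges to the fixed path $1,2,\dots,n$. The number of ways to do this is

$$\binom{\binom{n-1}2}{m}\ge e^{-O(n)}n^m.$$

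An isomorphism class occurs at most as many times as it has directed Hamiltonian paths. That number is at most $n\prod_v\deg(v)=e^{O(n)}$, by the inequality of arithmetic and geometric means. There are therefore at least $e^{-O(n)}n^m$ isomorphism classes. By (3), each frame generates at most $e^{O(n)}n^{r/2}$ of them. ∎
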